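# The exact sampling condition for inference on the Lévy measure under endogenous noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the Lévy distribution function $U$ of a Lévy process from $n$ noisy observations with mesh $\Delta_n\to0$ and horizon $k_n=n\Delta_n\to\infty$. The function $U$ is Hölder smooth of order $\beta\ge1$ away from the origin, and for $\beta>3$ the large jumps have a moment of order $2\beta-6$. The noise may depend on the whole process, provided that it is conditionally a martingale difference sequence with bounded conditional moments of all orders. If $k_n\Delta_n^{\beta/2}=o(\log^\beta k_n)$, our estimator satisfies the same functional central limit theorem as the jump counts of the continuously observed, noise-free path. If this condition fails, no estimator does so for all such processes, even under i.i.d. Gaussian noise. For Lévy densities with a bounded derivative away from the origin, this replaces a condition of Vetter (2013), which forces $n\Delta_n^{3/2}\to0$, by the optimal condition $n\Delta_n^2=o(\log^2n)$.

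Keywords: Lévy process, endogenous microstructure noise, pre-averaging, lower bound, weak convergence.

AMS subject classifications: primary, 60F17, 60G51; secondary, 62G20, 62M09.

## 1 Introduction

Let $X$ be a real Lévy process with triplet $(a,\sigma^2,\nu)$, so that $\mathbb E[e^{\mathrm iuX_t}]=e^{t\psi(u)}$ with

$$\psi(u)=\mathrm iau-\frac{\sigma^2u^2}2+\int\big(e^{\mathrm iux}-1-\mathrm iux1_{\{|x|\le1\}}\big)\nu(dx).$$

We study the Lévy distribution function $U(y)=\nu([y,\infty))$, $y>0$. Negative jumps are treated by passing to $-X$. Throughout, $\Delta_n\to0$ and $k_n=n\Delta_n\to\infty$. If the whole path on $[0,k_n]$ were available, one would use

$$U_n^\circ(y)=k_n^{-1}\,\#\{t\le k_n: X_t-X_{t-}\ge y\}.$$

The invariance principle for the Poisson process gives

$$\sqrt{k_n}\,(U_n^\circ-U)\xrightarrow{w}\mathbb B\quad\text{in }\ell^\infty([\delta,\infty))\text{ for every }\delta>0,\tag{1.1}$$

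where $\mathbb B$ is centered Gaussian with covariance $U(x\vee y)$. We ask when the same limit can be obtained from the observations

$$Z_{i\Delta_n}=X_{i\Delta_n}+V_{i\Delta_n},\qquad i=0,\dots,n,$$

in which $V$ is microstructure noise.

Without noise, Bücher and Vetter (2013) obtain this limit by counting large increments. They assume $k_n\Delta_n^2\to0$ and a Lévy density which, together with its derivative, is bounded outside every neighbourhood of zero. Nickl et al. (2016) use the spectral approach of Nickl and Reiß (2012) to exploit smoothness of order $\beta$. Under moment and regularity assumptions, their main sampling condition is $k_n\Delta_n^\beta\to0$.

With noise, Comte and Genon-Catalot (2010) and Garnier (2024) give risk bounds for density estimators in pure jump models. The only analogue of (1.1) that we know of is Theorem 3.4 of Vetter (2013). It assumes positive jumps, the smoothness used by Bücher and Vetter, and centered i.i.d. noise which is independent of $X$ and has all moments. Its tuning conditions can be met if $k_n\Delta_n^{\eta/2}\to0$ for some $\eta<1$, and they force $k_n\Delta_n^{1/2}\to0$.

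We show that for $U$ of Hölder smoothness $\beta\ge1$, subject to a moment condition if $\beta>3$, the exact requirement is

$$k_n\Big(\frac{\sqrt{\Delta_n}}{\log k_n}\Big)^{\beta}\to0.\tag{1.2}$$

Vetter's setting has $\beta=2$, so the admissible horizon grows from $o(\Delta_n^{-1/2})$ to $o(\Delta_n^{-1}\log^2\Delta_n^{-1})$. We also allow endogenous noise, whose law may depend on time, on earlier errors and on the entire path of $X$. Only conditional centering and conditional moment bounds are required. Such noise has no fixed law that could be estimated and deconvolved. It nevertheless leads to the same sampling condition as i.i.d. Gaussian noise.

The construction combines several known ideas. The pre-averaging weights are Vetter's. Dividing characteristic functions at two lags is used by Garnier (2024) to cancel i.i.d. noise. Bull (2014) corrects characteristic functions of pre-averaged increments by means of estimated noise variances. Our correction is of higher order and uses the expansion in U-statistics of Zhou et al. (2021). The main observation is that this expansion can be applied to short groups of observations in a translation equivariant way. It then removes the noise, and its side effects cancel exactly between two lags.

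Section 2 defines the estimator. Section 3 contains the limit theorem, its converse and a discussion.

## 2 A corrected pre-averaging estimator

We first recall Vetter's version of the pre-averaging method of Jacod et al. (2009). Split the data into $N=\lfloor n/l\rfloor$ blocks of $l$ observations. For a process $Y$, a window length $M$ and $2M\le d\le l$, put

$$\overline Y_b=\frac1M\sum_{j=0}^{M-1}\big(Y_{(bl+d-M+j)\Delta_n}-Y_{(bl+j)\Delta_n}\big)=\sum_{i=1}^{d}g_i\,\Delta^n_{bl+i}Y,\qquad g_i=\frac{\min(i,M,d-i)}M,\tag{2.1}$$

where $b=0,\dots,N-1$ and $\Delta_i^nY=Y_{i\Delta_n}-Y_{(i-1)\Delta_n}$. Vetter takes $d=l$ and counts the blocks with $\overline Z_b\ge y$. This count is biased because jumps in the two windows are damped, because several jumps can share a block, and because the remaining noise blurs the jump sizes. Requiring all three effects to be $o(k_n^{-1/2})$ leads to his sampling condition. We correct for them instead.

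Assume (1.2), fix an integer $q\ge2\beta+7$, and set

$$\theta=\frac{\max(k_n^{1/\beta}\sqrt{\Delta_n},\,1)}{\log k_n},\qquad h=\theta^{1/8}k_n^{-1/(2\beta)},\qquad L=\theta^{1/2}\log k_n,\qquad R=h^{-1/2},$$

$$m=\lceil (h^2L)^{-1}\rceil,\qquad M=qm,\qquad l=\lceil h^2L/\Delta_n\rceil,\qquad \tau=(l-2M)\Delta_n.$$

These quantities depend only on $n$, $\Delta_n$, $\beta$ and $q$, and we always take $n$ large. Since $1/\log k_n\le\theta\to0$ and $\Delta_n\le\theta^{1/2}h^4L^2$, we have

$$\begin{gathered}k_nh^{2\beta}\to0,\qquad k_n=h^{-2\beta+o(1)},\qquad 1\le L=o(\log h^{-1}),\\ M/l\to0,\qquad \tau\sim l\Delta_n\sim h^2L,\qquad N\tau\sim k_n,\qquad N=h^{-2\beta-2+o(1)}.\end{gathered}\tag{2.2}$$

Let $\chi:\mathbb R\to[0,1]$ be smooth and even, equal to one on $[-1/2,1/2]$ and zero outside $[-1,1]$. Put $\chi_1(u)=\chi(hu)$ and $\chi_2(u)=\chi(hu/2)$. For $z\in\mathbb R^q$ let $\bar z$ be the mean of its coordinates and $w(z)=|z-\bar z|$. Here $|\cdot|$ is the Euclidean norm, and scalars are subtracted from each coordinate. With $e_0=1$ and $e_j(z)=\binom qj^{-1}\sum_{i_1<\dots<i_j}z_{i_1}\cdots z_{i_j}$, define

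$$\xi(\lambda,z)=e^{\mathrm i\lambda\bar z}\big(1+c(\lambda,z)\big),\qquad c(\lambda,z)=\chi\Big(\frac{w(z)}R\Big)\sum_{j=2}^q\frac{(\mathrm i\lambda)^j}{j!}e_j(z-\bar z).$$

The function $\xi$ is nearly affine in each coordinate, so centered noise hardly changes its expectation. It also satisfies $\xi(\lambda,z+t)=e^{\mathrm i\lambda t}\xi(\lambda,z)$ for scalar $t$.

Divide each of the two windows in (2.1) into $m$ *cells* of $q$ consecutive observations. Let $Y^-_{b,j},Y^+_{b,j}\in\mathbb R^q$ be the values of $Y$ on the $j$th cell of the left and the right window, and set

$$\Phi_b^Y(u)=\prod_{j=1}^m\xi(-u/m,Y^-_{b,j})\,\xi(u/m,Y^+_{b,j})=e^{\mathrm iu\overline Y_b}P_b^Y(u).$$

The factor $P_b^Y$ is a polynomial with $P_b^Y(0)=1$. We use the two values $d=l$ and $d=2M$, and write

$$\widehat\phi_d=\frac1N\sum_{b=0}^{N-1}\Phi_b^Z,\qquad \phi_d=\mathbb E[\Phi_0^X].$$

Passing from $d=2M$ to $d=l$ inserts an independent increment of duration $\tau$ between the windows. The equivariance of $\xi$ therefore gives the exact identity

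$$\phi_l=e^{\tau\psi}\phi_{2M}.\tag{2.3}$$

Write $\check f(x)=(2\pi)^{-1}\int e^{-\mathrm iux}f(u)\,du$ and $\mathcal Tf(y)=\int_y^\infty\check f(x)\,dx$. The estimator is

$$\widehat U_n=\frac1\tau\,\mathcal T\big[\chi_1\,(\log\widehat\phi_l-\log\widehat\phi_{2M})\big].\tag{2.4}$$

The logarithms are the continuous ones on $[-1/h,1/h]$ which vanish at zero. If either $\widehat\phi_d$ has a zero in this interval, we put $\widehat U_n=0$.

## 3 The asymptotic theory

We make one assumption on the process and one on the noise.

**Assumption 3.1** *Let $\beta\ge1$ and $r=\lceil\beta\rceil-1$. On each interval $[\delta,\infty)$, $\delta>0$, the function $U$ has $r$ bounded derivatives and $U^{(r)}$ is uniformly Hölder continuous of order $\beta-r$. If $\beta>3$, then also $\int_{|x|>1}|x|^{2\beta-6}\nu(dx)<\infty$.*

In particular, $U$ is Lipschitz on $[\delta,\infty)$. There is no condition on $\sigma\ge0$ or on the activity of the small jumps.

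**Assumption 3.2** *Let $\mathcal G_i$ be generated by the whole process $X$ and by $V_{j\Delta_n}$, $0\le j\le i$. There are constants $c_p$ such that, almost surely, for all $n$, $0\le i\le n$ and $p\ge1$,*

$$\mathbb E[V_{i\Delta_n}\mid\mathcal G_{i-1}]=0,\qquad \mathbb E[|V_{i\Delta_n}|^p\mid\mathcal G_{i-1}]\le c_p.$$

The law of the noise may depend on $n$. Examples are Vetter's i.i.d. noise, such noise multiplied by any bounded functional of the path, and unbiased randomised rounding to a fixed grid.

Assumptions 3.1 and 3.2 and condition (1.2) are in force up to Theorem 3.9. The lemmas hold for both values of $d$ and every fixed $\delta\in(0,1]$. We omit the index $d$ where possible, and $C$ denotes a constant not depending on $n$.

For random or deterministic $Y_n$ we write $Y_n\prec a_n$ if $\|Y_n\|_{L^p}=O(h^{-\varepsilon}a_n)$ for all $p\ge1$ and $\varepsilon>0$. Such bounds are always uniform in the block index. The relation is compatible with products, conditional expectations and maxima over $O(h^{-C})$ variables, and $e^{CL}\prec1$ by (2.2). If $Y_n\prec1$, then $\mathbb P(|Y_n|>h^{-\varepsilon})$ decays faster than any power of $h$. Splitting on this event shows that, for fixed $s$,

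$$Y_n\prec1,\quad 0\le F_n\le Ch^{-2},\quad \mathbb E[F_n]\prec h^s\quad\Longrightarrow\quad \mathbb E|Y_nF_n|\prec h^s.\tag{3.1}$$

Finally, for i.i.d. variables $Y_0,\dots,Y_{N-1}$ in $\mathbb R\cup\{\infty\}$, with the supremum taken over intervals $I$,

$$\sup_{\mathbb P(Y_0\in I)\le p_n}\Big|\sum_b1_{\{Y_b\in I\}}-N\mathbb P(Y_0\in I)\Big|\prec1+\sqrt{Np_n}.\tag{3.2}$$

To see this, reduce to uniform variables by the quantile transform and approximate $I$ from inside and outside on a grid of mesh $1/N$. Then apply Rosenthal's inequality to the $O(N^2)$ grid intervals.

Our first lemma concerns the law of $\overline X_0$. As in Figueroa-López and Houdré (2009) and Vetter (2013), the proof separates large and small jumps. Let $J_b(y)$ be the number of jumps of size at least $y$ in $(bl\Delta_n,(b+1)l\Delta_n]$.

**Lemma 3.3** *We have*

*(a)* $\mathbb E[\overline X_0^2\wedge1]\le Cd\Delta_n$;

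*(b)* $\sup_{y\ge\delta}\mathbb P(|\overline X_0-y|\le h^{1/5})\prec\tau h^{1/5}$;

*(c)* $\sup_{y\ge\delta}\mathbb E[(1_{\{\overline X_0\ge y\}}-J_0(y))^2]=o(\tau)$ *if $d=l$.*

Proof. A jump of modulus above one occurs before time $d\Delta_n$ with probability $O(d\Delta_n)$. Without these jumps, $\overline X_0$ has second moment $O(d\Delta_n)$. This proves (a).

Now call a jump large if its modulus exceeds $\eta=h^{1/4}$. Large jumps have intensity $O(\eta^{-2})$. After their removal, the $j$th cumulant of $\overline X_0$ is $O(\tau\eta^{j-2})=O(\eta^j)$ for every $j\ge1$, so this remainder is $\prec\eta$. Hence, outside an event of probability $O(\tau^2/h)\prec\tau h$, the block has at most one large jump and the remainder has modulus at most $h^{1/5}$.

In that case the event in (b) requires a jump $x$ in some sampling interval $i<d$ with $|g_ix-y|\le2h^{1/5}$. Since $U$ is Lipschitz on $[\delta/2,\infty)$, the expected number of such jumps is at most

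$$C\Delta_nh^{1/5}\sum_{i<d}g_i^{-1}\le C\Delta_nh^{1/5}(l+M\log M)\prec\tau h^{1/5}.$$

For (c), exclude in addition jumps within $h^{1/5}$ of $y$, and jumps of size at least $\delta/2$ in intervals with $g_i<1$. This costs probability $O(\tau h^{1/5}+M\Delta_n)=o(\tau)$, and on the remaining event the two variables agree. Their squared difference never exceeds $1+J_0(\delta)^21_{\{J_0(\delta)\ge2\}}$, whose second term has mean $O(\tau^2)$. □

The next lemma shows how the correction removes the noise from a single cell. Put $\lambda_*=3/(hm)$, so that $\lambda_*\prec h$, $m\lambda_*^2\le9L$ and $\lambda_*R\le1$.

**Lemma 3.4** *Let $x,v\in\mathbb R^q$ be the values of $X$ and $V$ on a cell starting at index $i$. For real $|\lambda|\le\lambda_*$ put $\epsilon(\lambda)=\mathbb E[\xi(\lambda,x+v)\mid\mathcal G_{i-1}]-\xi(\lambda,x)$. Then $|\epsilon(\lambda)|\le C\lambda^2$. On the event $w(x)\le R/4$ we have $|\epsilon(\lambda)|\le a_n\lambda^2$ with deterministic $a_n\prec h^{\beta+5/2}$.*

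Proof. The $z$-derivatives of $c(\lambda,z)$ of order $j\le2$ are bounded by $C\lambda^2R^{2-j}$. Thus the Hessian of $\xi(\lambda,\cdot)$ is bounded by $C\lambda^2$. Taylor's formula and the conditional centering of $v$ give the first claim.

For the second claim, let

$$f_t(z)=e^{\mathrm i\lambda t}\sum_{j=0}^q\frac{(\mathrm i\lambda)^j}{j!}e_j(z-t).$$

Since $\partial_te_j(z-t)=-je_{j-1}(z-t)$, the derivative in $t$ telescopes to

$$\partial_tf_t(z)=e^{\mathrm i\lambda t}\frac{(\mathrm i\lambda)^{q+1}}{q!}\prod_{j=1}^q(z_j-t).\tag{3.3}$$

As $e_1(z-\bar z)=0$, we have $\xi(\lambda,z)=f_{\bar z}(z)$ whenever $w(z)\le R/2$. Now let $w(x)\le R/4$ and $z=x+v$. The function $f_{\bar x}$ is affine in each coordinate, so successive conditioning gives

$$\mathbb E[f_{\bar x}(z)\mid\mathcal G_{i-1}]=f_{\bar x}(x)=\xi(\lambda,x).$$

By (3.3), $|f_{\bar z}(z)-f_{\bar x}(z)|\le|\lambda|^{q+1}|v|(R+2|v|)^q$. Moreover, $w(z)>R/2$ implies $|v|>R/4$ and $w(z)\le2|v|$. Therefore

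$$|\xi(\lambda,z)-f_{\bar z}(z)|\le C\lambda^2|v|^q1_{\{|v|>R/4\}}.$$

Taking conditional expectations yields $|\epsilon(\lambda)|\le C\lambda^2(\lambda_*^{q-1}R^q+R^{-q})$. The bracket is $\prec h^{q/2-1}\le h^{\beta+5/2}$. □

We also need to control the product of the $2m$ corrections. Fix $K=\lceil10\beta\rceil+25$ and set

$$Q_b^Y=\prod_{j,\pm}\big(1+\lambda_*^2(w(Y_{b,j}^\pm)\wedge R)^2\big),\qquad S_b=\sum_{j,\pm}\frac{(w(X_{b,j}^\pm)\wedge R)^2}{R^2},$$

$$\Lambda_b(y)=\big(1+|y-\overline X_b|/h\big)^{-K},\qquad r_b^Y=\mathcal T\big[\chi_2(\Phi_b^Y-e^{\mathrm iu\overline X_b})\big].$$

**Lemma 3.5** *We have $S_b\prec1$, $Q_b^X-1\prec h$ and $Q_b^Z\prec1$. There are variables $W_b\prec1$ such that, for $Y\in\{X,Z\}$ and all $y\in\mathbb R$,*

$$h\,|(\chi_2\Phi_b^Y)^\vee(y)|+|r_b^Y(y)|+h\,|(r_b^Y)'(y)|\le W_b\Lambda_b(y).\tag{3.4}$$

Proof. The summands of $S_b$ are independent, lie in $[0,1]$ and have mean $O(\Delta_n)$. Since $m\Delta_n\to0$, we get $\mathbb E[e^{S_b}]\le C$. The first two claims follow, because $Q_b^X\le\exp(\lambda_*^2R^2S_b)$ and $\lambda_*^2R^2\prec h$. Conditioning cell by cell gives

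$$\mathbb E[(Q_b^V)^p]\le(1+C_p\lambda_*^2)^{2m}\le e^{18C_pL}.$$

Together with $Q_b^Z\le(Q_b^XQ_b^V)^2$, this proves the third claim.

For complex $|\lambda|\le\lambda_*$ we have $|c(\lambda,z)|\le\lambda_*^2(w(z)\wedge R)^2$. Hence $|P_b^Y-1|\le Q_b^Y-1$ on the complex disc $|u|\le3/h$. For any polynomial $P$, Cauchy's estimates and integration by parts give

$$|(\chi_2P)^\vee(x)|\le Ch^{-1}(1+|x|/h)^{-K-1}\sup_{u\in\mathbb C,\,|u|\le3/h}|P(u)|.\tag{3.5}$$

The factor $e^{\mathrm iu\overline Y_b}$ shifts this kernel by $\overline Y_b$. The function $(r_b^Y)'$ has integral zero, so $r_b^Y(y)$ can be computed by integrating over the half-line from $y$ that points away from $\overline X_b$. Thus (3.4) holds with

$$W_b=C(Q_b^X+Q_b^Z)(1+|\overline V_b|/h)^{K+1}.$$

Burkholder's inequality gives $\overline V_b\prec M^{-1/2}\prec h$, and so $W_b\prec1$. □

To linearise the logarithms in (2.4) we have to divide by $\phi$. The weight $\varpi(x)=(1+(|x|\wedge1)/h)^2$ satisfies $\varpi(x+x')\le\varpi(x)\varpi(x')$. The Fourier transforms $f$ of finite complex measures $\mu$ therefore form a unital Banach algebra $\mathcal A$ under the norm $\|f\|_\varpi=\int\varpi\,d|\mu|$. We also use the smaller algebra norm $\|f\|_*=|\mu|(\mathbb R)$.

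**Lemma 3.6** *There is $\rho\in\mathcal A$ with $\rho\phi=1$ on $[-1/h,1/h]$ and $\|\rho\|_\varpi\prec1$.*

Proof. Let $\kappa=\check\chi_2$, so that $\int\varpi|\kappa^{(j)}|\le Ch^{-j}$ for $j\le2$. For $g\in[0,1]$, the inverse transform of $\chi_2\psi(g\,\cdot)$ is

$$\frac{\sigma^2g^2}2\kappa''-ag\kappa'+\int\big(\kappa(\cdot-gx)-\kappa+gx1_{\{|x|\le1\}}\kappa'\big)\nu(dx).\tag{3.6}$$

The integrand has $\varpi$-weighted $L^1$-norm at most $Ch^{-2}(x^2\wedge1)$. This follows from Taylor's formula for $|x|\le h$ and from the triangle inequality otherwise. Consequently $\Psi(u)=\Delta_n\sum_i\psi(g_iu)$, the characteristic exponent of $\overline X_0$, satisfies

$$\|\chi_2\Psi\|_\varpi\le CL,\qquad \|e^{-\chi_2\Psi}\|_\varpi\le e^{CL}\prec1.$$

Lemma 3.3(a) gives $\mathbb E[\varpi(\overline X_0)]\prec1$. By (3.5), Lemma 3.5 and (3.1),

$$\|\chi_2(\phi-e^\Psi)\|_\varpi\le C\,\mathbb E[\varpi(\overline X_0)(Q_0^X-1)]\prec h.$$

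A Neumann series now shows that $e^{\chi_2\Psi}+\chi_2(\phi-e^\Psi)$ has an inverse $\rho\in\mathcal A$ with $\|\rho\|_\varpi\prec1$. The inverted function equals $\phi$ on $[-1/h,1/h]$. □

We can now compare the observable statistics with the empirical process

$$\alpha_d(y)=\sum_b\big(1_{\{\overline X_b\ge y\}}-\mathbb P(\overline X_0\ge y)\big).$$

**Lemma 3.7** *Let $f=\chi_2(\widehat\phi-\phi)$ and $\Gamma=N\mathcal Tf-\check\chi_2*\alpha$. Then*

$$\sup_{y\ge\delta}|\Gamma(y)|\prec h^{1/10}\sqrt{k_n},\qquad \|\Gamma\|_\infty+\|\alpha\|_\infty+N\|\mathcal Tf\|_\infty\prec\sqrt N,\qquad \mathbb E\|f\|_*\prec h^{5/4}.$$

Proof. Put $\mathcal E_b=\mathbb E[\Phi_b^Z-\Phi_b^X\mid\mathcal G_{bl-1}]$. Then

$$\Gamma=\sum_b\big(r_b^X-\mathbb E[r_b^X]\big)+\sum_b\big(r_b^Z-r_b^X-\mathcal T[\chi_2\mathcal E_b]\big)+\sum_b\mathcal T[\chi_2\mathcal E_b].\tag{3.7}$$

*Step 1: the two centered sums.* Let $I$ be $\mathbb R$ or $[\delta,\infty)$, and put $\Sigma_I=\sup_{y\in I}\sum_b\Lambda_b(y)$. Clearly $\Sigma_{\mathbb R}\le N$. For $y\ge\delta$, the blocks with $|\overline X_b-y|>h^{1/5}$ contribute at most $Nh^{4K/5}\le1$. The other blocks are counted by (3.2) and Lemma 3.3(b). Thus $\Sigma_I\prec s_I$, where $s_{\mathbb R}=N$ and $s_{[\delta,\infty)}=k_nh^{1/5}$.

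Consider $H=\sum_b\zeta_b$, where $\zeta_b(y)$ and $\zeta_b'(y)$ are martingale differences for each $y$, and $|\zeta_b|+h|\zeta_b'|\le W\Lambda_b$ with $W\prec1$. As $H$ vanishes at infinity, for $p\ge2$ we have

$$\sup_I|H|^p\le p\int_I|H|^{p-1}|H'|\le\frac ph\int_I\big(|H|^p+|hH'|^p\big).$$

Burkholder's inequality and $\int\Lambda_b^2\le Ch$ yield

$$\mathbb E\sup_I|H|^p\le\frac{C_p}h\,\mathbb E\Big[W^p\int_I\Big(\sum_b\Lambda_b^2\Big)^{p/2}\Big]\le C_pN\,\mathbb E\big[W^p\Sigma_I^{p/2-1}\big].$$

Since $p$ is arbitrary and $N$ is polynomial in $1/h$, we conclude that $\sup_I|H|\prec\sqrt{s_I}$.

This applies to the second sum in (3.7), by (3.4) and because $\Lambda_b$ is $\mathcal G_{-1}$-measurable. The first sum has i.i.d. terms, and the bound applies to it after symmetrisation with independent signs.

*Step 2: the conditional bias.* Telescope the difference of the products $\Phi_b^Z$ and $\Phi_b^X$ so that, in each term, the earlier cells carry $Z$ and the later cells carry $X$. In each term, condition on the σ-field preceding the cell that changes. The other factors are measurable, and their product is bounded by $Q_b^ZQ_b^X$.

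Let $E_b$ be the event that $w(X_{b,j}^\pm)>R/4$ for some cell. There are at most $16S_b$ such cells. Lemmas 3.4 and 3.5 give variables $W_b'\prec1$ with

$$|\mathcal E_b(u)|\le W_b'\,(hu)^2\big(h^{\beta+5/2}+h^21_{E_b}\big),\qquad|u|\le2/h.$$

Since $\mathcal E_b(0)=0$, we have $\|\mathcal T[\chi_2\mathcal E_b]\|_\infty\le\int|\chi_2(u)\mathcal E_b(u)|\,|u|^{-1}du$. We use this bound when $|y-\overline X_b|\le h^{9/10}$. Otherwise we use (3.4), where now $\Lambda_b(y)\le h^{K/10}\le h^{\beta+5/2}$. For some $W\prec1$ it follows that

$$\Big\|\sum_b\mathcal T[\chi_2\mathcal E_b]\Big\|_\infty\le W\Big(Nh^{\beta+5/2}+h^2\sup_y\sum_b1_{E_b}1_{\{|\overline X_b-y|\le h^{9/10}\}}\Big).\tag{3.8}$$

We claim that

$$\sup_y\mathbb P\big(E_0,\ |\overline X_0-y|\le h^{9/10}\big)\prec h^{\beta+2/5}.\tag{3.9}$$

Let $\gamma=(4\sqrt q(K+2))^{-1}$, and let $X'$ be $X$ without its jumps of modulus above one. The variable $\sup_{t\le1}|X_t'|$ has all moments. Outside an event of probability $O(h^{\beta+1})$, it is at most $\gamma R$ and the block contains at most $K$ jumps of modulus above one. Then $E_0$ requires a jump of modulus above $\gamma R$ inside a cell.

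The weight of such a jump in (2.1) is $j/M$ for some $1\le j<M$, and each of these weights occurs twice. By the Mecke formula for Poisson random measures, the remaining probability in (3.9) is at most

$$2\Delta_n\int_{|x|>\gamma R}\sum_{j=1}^{M-1}\mathbb P\big(|\overline X_0+jx/M-y|\le h^{9/10}\big)\nu(dx)\le2\Delta_n\,\nu(\{|x|>\gamma R\})\Big(1+\frac{2h^{9/10}M}{\gamma R}\Big).$$

The inequality counts the points of an arithmetic progression in an interval. The three factors on the right are $\prec h^4$, $O(h^{\beta-3})$ and $\prec h^{-3/5}$. The middle bound is trivial for $\beta\le3$ and follows from the moment condition otherwise. This proves (3.9).

Apply (3.2) to the variables that equal $\overline X_b$ on $E_b$ and $\infty$ elsewhere. The right side of (3.8) is then

$$\prec Nh^{\beta+12/5}+h^2\prec h^{2/5}\sqrt{k_n}.$$

Together with Step 1, and with (3.2) applied to $\alpha$, this proves the first two assertions.

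*Step 3: the norm of $f$.* The bounded function $\mathcal Tf$ has spectrum in $[-2/h,2/h]$. Bernstein's inequality for band-limited functions gives

$$\|\check f\|_\infty\le Ch^{-1}\|\mathcal Tf\|_\infty\prec h^{-1}N^{-1/2}\prec h^\beta\le h.$$

So the integral of $|\check f|$ over $|x|\le h^{1/4}$ is $\prec h^{5/4}$. For the complement, (3.4) gives, for $Y\in\{X,Z\}$,

$$\int_{|x|>h^{1/4}}|(\chi_2\Phi_b^Y)^\vee(x)|\,dx\le CW_b\big(1_{\{|\overline X_b|>h^{1/4}/2\}}+h^2\big).$$

By Lemma 3.3(a) and (3.1), the expectation of the right side is $\prec h^{3/2}$. □

It remains to bound the error caused by the frequency cut-off.

**Lemma 3.8** *We have $\sup_{y\ge\delta}|\mathcal T[\chi_1\psi](y)-U(y)|=O(h^\beta)$.*

Proof. Let $H=\mathcal T\chi_1$. Integrating the analogue of (3.6) gives

$$\mathcal T[\chi_1\psi](y)=\frac{\sigma^2}2H''(y)-aH'(y)+\int\big(H(y-x)-H(y)+x1_{\{|x|\le1\}}H'(y)\big)\nu(dx).$$

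Uniformly on $[\delta/2,\infty)$, the functions $H$, $H'$ and $H''$ are smaller than any power of $h$. Using Taylor's formula for $|x|\le\delta/2$, we see that the right side equals, up to $O(h^\beta)$,

$$\int_{x>\delta/2}H(y-x)\nu(dx)=\int\check\chi_1(t)\,U\big((y-t)\vee(\delta/2)\big)\,dt.$$

Here $\check\chi_1(t)=h^{-1}\check\chi(t/h)$, and $\check\chi$ is a Schwartz function with integral one whose moments of positive order vanish. A Taylor expansion of $U$ for $|t|\le\delta/2$ completes the proof. □

These lemmas lead to the main result.

**Theorem 3.9** *Suppose that Assumptions 3.1 and 3.2 and condition (1.2) hold. Then, for every $\delta>0$,*

$$\sqrt{k_n}\,\sup_{y\ge\delta}\big|\widehat U_n(y)-U_n^\circ(y)\big|\xrightarrow{\mathbb P}0.$$

*In particular, $\sqrt{k_n}(\widehat U_n-U)\xrightarrow{w}\mathbb B$ in $\ell^\infty([\delta,\infty))$, where $\mathbb B$ is the tight centered Gaussian process with $\mathbb E[\mathbb B(x)\mathbb B(y)]=U(x\vee y)$.*

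Proof. We may assume $\delta\le1$. Fix $d$, and put $D=\rho f$ with $\rho$ and $f$ from Lemmas 3.6 and 3.7. For functions with integrable inverse transforms, $\|\mathcal T[f_1f_2]\|_\infty\le\|f_1\|_*\|\mathcal Tf_2\|_\infty$, and the same holds for any $f_1\in\mathcal A$. Hence

$$\|D\|_*=O_p(h^{6/5}),\qquad \|\mathcal TD\|_\infty\prec N^{-1/2}.$$

With probability tending to one, $\|D\|_*\le1/2$. On this event $\widehat\phi=\phi(1+D)$ has no zero in $[-1/h,1/h]$, and $\log\widehat\phi=\log\phi+\log(1+D)$ there. The logarithmic series gives

$$\frac{\sqrt{k_n}}\tau\big\|\mathcal T[\chi_1(\log(1+D)-D)]\big\|_\infty\le C\frac{\sqrt{k_n}}\tau\|D\|_*\|\mathcal TD\|_\infty=o_p(1),$$

because $\sqrt{k_n}\,\tau^{-1}N^{-1/2}\sim\tau^{-1/2}=O(h^{-1})$.

For the linear term let $A=(\chi_1\rho)^\vee$. By Lemma 3.6, $\int A=1$, $\int|A|\prec1$, and $\int_{|x|>t}|A|\prec h^2/t^2$ uniformly in $0<t\le1$. Since $\chi_1\chi_2=\chi_1$,

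$$N\mathcal T[\chi_1D]=A*\alpha+A*\Gamma.$$

Split the second convolution at $|x|=\delta/2$. Lemma 3.7 gives

$$\sup_{y\ge\delta}|A*\Gamma(y)|\prec h^{1/10}\sqrt{k_n}+h^2\sqrt N.$$

Split the first convolution at $|x|=h^{1/5}$. Then (3.2) and Lemma 3.3(b) give

$$\sup_{y\ge\delta}|A*\alpha(y)-\alpha(y)|\prec1+\sqrt{N\tau h^{1/5}}+h^{8/5}\sqrt N.$$

Both bounds are $\prec h^{1/10}\sqrt{k_n}$, as $\sqrt N\le C\sqrt{k_n}/h$. Combining the two values of $d$ by (2.3), and using Lemma 3.8 and $k_nh^{2\beta}\to0$, we obtain uniformly on $[\delta,\infty)$

$$\sqrt{k_n}(\widehat U_n-U)=\frac{k_n}{N\tau}\cdot\frac{\alpha_l-\alpha_{2M}}{\sqrt{k_n}}+o_p(1).\tag{3.10}$$

Let $\eta_b$ be i.i.d. uniform on $[0,1]$. Since $\tau\to0$ and $N\tau\to\infty$, the tail empirical process

$$t\mapsto(N\tau)^{-1/2}\sum_b\big(1_{\{\eta_b\le\tau t\}}-\tau t\big)$$

converges weakly to Brownian motion in $\ell^\infty([0,t_0])$ for each $t_0$. This is a standard consequence of Theorem 2.11.22 in van der Vaart and Wellner (1996). In law, $(N\tau)^{-1/2}\alpha_d$ is this process evaluated at $t=\mathbb P(\overline X_0\ge y)/\tau$.

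By Lemma 3.3(a), this argument tends to zero uniformly in $y\ge\delta$ when $d=2M$. By Lemma 3.3(c), it tends uniformly to $U(y)$ when $d=l$, since the difference in (c) is integer valued. So $k_n^{-1/2}\alpha_{2M}$ vanishes uniformly in probability, and $k_n^{-1/2}\alpha_l$ is asymptotically tight.

By (1.1), the difference $k_n^{-1/2}\alpha_l-\sqrt{k_n}(U_n^\circ-U)$ is also asymptotically tight. At each $y$ it is centered, with variance $o(N\tau/k_n)+O(l\Delta_n/k_n)\to0$. The first term comes from Lemma 3.3(c), and the second from the time after the last block. The difference therefore tends to zero uniformly in probability, and (3.10) proves the theorem. □

We now show that (1.2) cannot be weakened. Like Theorem 3.9, the converse concerns a fixed Lévy process. The proof uses oscillating alternatives, as is usual in deconvolution; see Fan (1991).

**Theorem 3.10** *Let $\beta\ge1$ and suppose that (1.2) fails. Let the noise be i.i.d. standard normal and independent of $X$. For every sequence of estimators $\widetilde U_n$ there is a Lévy process satisfying Assumption 3.1 for which $\sqrt{k_n}(\widetilde U_n-U)$ does not converge weakly to $\mathbb B$ in $\ell^\infty([1,2])$. It can be taken as the sum of a standard Brownian motion and a compound Poisson process with positive jumps. For $\beta=2$, its Lévy density can be taken positive, bounded and differentiable with bounded derivative on $(0,\infty)$.*

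Proof. We work along a subsequence on which $\Delta_n\ge d_n:=c_0^2k_n^{-2/\beta}\log^2k_n$ for some $c_0>0$. All processes below have the stated form, with jump intensity one. Set

$$p=\lceil\beta\rceil+1,\qquad \Omega=(96p/c_0)^{1/2},\qquad \omega_n=\Omega k_n^{1/(2\beta)},\qquad \varepsilon_0=e^{-2}/4.$$

Given $y$ and a smooth $\varphi$ supported in $(1,2)$ with $0\le\varphi\le1=\varphi(y)$, put

$$G(x)=\varepsilon_0\omega_n^{-\beta}\varphi(x)\cos(\omega_n(x-y)).$$

For large $n$,

$$\|G^{(i)}\|_\infty\le2\varepsilon_0\omega_n^{i-\beta}\quad(0\le i\le r+1),\qquad \sqrt{k_n}\,G(y)=c_1:=\varepsilon_0\Omega^{-\beta}.\tag{3.11}$$

*Step 1: one perturbation is invisible.* Fix $\varphi$ and suppose that $s$ and $s-G'$ are jump densities. We show that the total variation distance between the corresponding laws of the data tends to zero. Adding observations can only increase this distance. We may therefore refine the grid to a mesh $\Delta=\Delta_n/\lfloor\Delta_n/d_n\rfloor\in[d_n,2d_n]$, keeping the horizon $k_n$.

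Group the sampling intervals into runs of $\lceil\Delta^{-1/2}\rceil$ intervals. The probability that some run contains more than $p$ jumps is $O(k_n\Delta^{p/2})\to0$. Condition on the jump times, which have the same law in both models, and assume that no run has more than $p$ jumps. Let $x_j$ be the jump sizes and $i_j$ the indices of their sampling intervals. The data vector is $\sum_jx_j\mathbf 1_j$ plus an independent centered Gaussian vector with covariance matrix $\Sigma$, where $\mathbf 1_j=(1_{\{i\ge i_j\}})_i$.

For a vector $z$ put $A_i=\sum_{i'\ge i}z_{i'}$, which is zero beyond the last index. Then

$$z^\top\Sigma z=\Delta\sum_{i\ge1}A_i^2+\sum_{i\ge0}(A_i-A_{i+1})^2.$$

On each run, the Cauchy–Schwarz inequality gives

$$\max A_i^2\le\frac2{\lceil\Delta^{-1/2}\rceil}\sum A_i^2+2\lceil\Delta^{-1/2}\rceil\sum(A_i-A_{i+1})^2.$$

Summing over the runs yields $\sum_jA_{i_j}^2\le4p\Delta^{-1/2}z^\top\Sigma z$. Thus $\Sigma-v\sum_j\mathbf 1_j\mathbf 1_j^\top$ is positive semidefinite for $v=\sqrt\Delta/(4p)$. The data can therefore be generated, by the same randomisation in both models, from the jump sizes observed with independent $\mathcal N(0,v)$ errors. If $\gamma_v$ is the density of these errors, the total variation distance is at most

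$$o(1)+k_n\|G'*\gamma_v\|_{L^1}.$$

The integral of $|G'*\gamma_v|$ outside $[0,3]$ is $O(e^{-1/(2v)})$. Inside $[0,3]$ we use Fourier inversion. For $|u|\le\omega_n/2$, the Fourier transform of $G$ is smaller than any power of $1/\omega_n$. The other frequencies contribute at most

$$C\int_{|u|>\omega_n/2}|u|e^{-vu^2/2}du\le\frac Cv\,e^{-v\omega_n^2/8}=O(k_n^{-2}),$$

since $v\omega_n^2/8\ge3\log k_n$ and $1/v=O(k_n)$. The distance thus tends to zero.

*Step 2: construction of a fixed process.* Suppose that the weak convergence holds for all processes described in the theorem. Put $U_0(x)=e^{-x}$, $t_0=1$ and $y_j=1+2^{-j}$. Given $U_{j-1}$ and $t_{j-1}$, choose $\varphi$ supported within distance $2^{-j-2}/t_{j-1}$ of $y=y_j$. For a sample size $n_j$, let $G_j$ be the resulting perturbation, and set $U_j=U_{j-1}+G_j$ and $t_j=k_{n_j}$. Write $\mathbb P_j$ for the model with Lévy distribution function $U_j$. By Step 1 and the assumed convergence under $\mathbb P_{j-1}$, we can choose $n_j>n_{j-1}$ so large that:

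(i) (3.11) holds, $\omega_{n_j}\ge4^j$ and $t_j\ge t_{j-1}$;

(ii) at sample size $n_j$, the distance between $\mathbb P_{j-1}$ and $\mathbb P_j$ is at most $1/j$;

(iii) $\mathbb P_{j-1}\big(\widetilde U_{n_j}(y_j)\le U_{j-1}(y_j)\big)\ge1/2-1/j$.

The $G_j$ have disjoint supports in $(1,2)$. By (3.11), every $U_j$ and also $U_\infty=U_0+\sum_jG_j$ is the tail function of a positive bounded probability density. The series converges uniformly together with its first $r$ derivatives. By (3.11), the $G_j^{(r)}$ have uniformly bounded Hölder constants of order $\beta-r$, and at most two of them contribute to any increment. Hence $U_\infty$ satisfies Assumption 3.1. For $\beta=2$ its density has a bounded derivative everywhere; differentiability at the point $1$ follows from $\|G_j'\|_\infty\le4^{-j}$.

We have $\|G_i'\|_{L^1}\le2^{-i}/t_{i-1}$. At sample size $n_j$, the distance between $\mathbb P_j$ and $\mathbb P_\infty$ is therefore at most $t_j\sum_{i>j}\|G_i'\|_{L^1}\le2^{-j}$. Since $U_\infty(y_j)=U_{j-1}(y_j)+c_1t_j^{-1/2}$, properties (ii) and (iii) give

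$$\liminf_{j\to\infty}\ \mathbb P_\infty\Big(\sqrt{t_j}\,(\widetilde U_{n_j}-U_\infty)(y_j)\le-c_1\Big)\ge\frac12.$$

But $y_j\to1$ and $\mathbb B$ has continuous paths. Weak convergence under $\mathbb P_\infty$ would make these probabilities tend to $\mathbb P(\mathbb B(1)\le-c_1)<1/2$, a contradiction. □

**Remark 3.11** Condition (3.3) of Vetter (2013) implies, in his notation, that $k_n=o(m_n)$, $\sqrt{k_n}=o(l_n/m_n)$ and $\sqrt{k_n}=o((l_n\Delta_n)^{-1})$. Multiplying these gives $k_n^2\Delta_n\to0$. His model satisfies our assumptions with $\beta=2$, and (1.2) is then equivalent to $n\Delta_n^2=o(\log^2n)$. For $\Delta_n=n^{-\gamma}$, the admissible range grows from $2/3<\gamma<1$ to $1/2\le\gamma<1$. The process in Theorem 3.10 belongs to his model, so this range is optimal under his own assumptions. For general $\beta$ the range is $2/(2+\beta)\le\gamma<1$. □

**Remark 3.12** If Assumption 3.1 also holds for $-X$, Theorem 3.9 can be applied to $Z$ and $-Z$. The approximation by true jump counts then gives joint convergence on both half-lines, with independent limits. Serial correlation of a fixed finite range is covered as well: if Assumption 3.2 holds with $\mathcal G_{i-j}$ in place of $\mathcal G_{i-1}$, one uses every $j$th observation, which does not affect (1.2). □

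**Remark 3.13** Suppose that $U(\delta)>0$, and let $z$ be the $(1-\varepsilon)$-quantile of $\sup_{t\le1}|B_t|$ for a standard Brownian motion $B$. Under the conditions of Theorem 3.9,

$$\widehat U_n(y)\pm z\big(|\widehat U_n(\delta)|/k_n\big)^{1/2},\qquad y\ge\delta,$$

is a confidence band of asymptotic level $1-\varepsilon$. It requires a choice of $\beta$, but no estimate of $\sigma$ or of the noise law. The moment condition for $\beta>3$ enters only through (3.9), and we do not know whether it can be dropped. □
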